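\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\kI}{k_{\mathrm{I}}}
\newcommand{\kT}{k_{\mathrm{T}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\aux}{aux}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\probe}{probe}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{A Shannon--Lupanov Theorem for Ising Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

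\begin{document}
\maketitle

\begin{abstract}
An Ising circuit computes a Boolean function by pinning the input spins of a quadratic Hamiltonian and reading the output spins in the ground state. Most functions require auxiliary spins. We determine asymptotically how many, when any two spins may be coupled. For $n$ inputs and $m\le 2^{n-\log_2^3 n}$ outputs,
\[
(1+o(1))\sqrt{\frac{8m2^n}{3n-\log_2 m}}
\]
auxiliary spins are sufficient for every function and necessary for almost every function. Two consequences follow for almost every function in this range: (1) the smallest feedforward threshold network is larger than the smallest Ising circuit, by a factor that tends to $\sqrt{3/2}$ for one output and to infinity when $\log_2 m\sim n$, and (2) the linear constraints of Moore, Richey and Martin that exclude spurious local minima raise the spin count by at most this factor.
\end{abstract}

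\section{Introduction}

A logic gate decides its value by looking at the gates before it. A spin system in its ground state decides all of its values at once. One of the hopes behind Ising computing is that this collective behavior lets a function be realized with fewer parts than any gate-by-gate design would need. Moore, Richey and Martin \cite{MRM} study the zero temperature version of the model, and point out that little is known about its expressive limits. Every function can be realized once enough \emph{auxiliary} spins are added \cite[Proposition 2.1]{Martin}, and there are search methods that keep their number low for small circuits \cite{Martin}. The basic quantitative question is how many are really needed.

Consider first a function with $n$ inputs and one output. Quadratization of pseudo-Boolean functions gives $O(2^{n/2})$ auxiliary spins \cite{ABCG}. The matching lower bound in \cite{ABCG} concerns the reproduction of real energy values, and does not apply when only ground states are prescribed. The best upper bound we know of comes from feedforward threshold networks. Nechiporuk \cite{Nechiporuk} and Lupanov \cite{Lupanov} showed that their worst-case size is $(2+o(1))\sqrt{2^n/n}$, and such a network can be turned into a Hamiltonian with one spin per gate (compare \cite{GuptaMaass}). In the other direction, counting the regions cut out by all energy comparisons gives only $\Omega(2^{n/3})$, because the number of comparisons is exponential in the number of spins. Related work treats machines with no couplings among the hidden units \cite[Theorem 21]{Montufar}, or asks what can be represented with polynomial resources \cite{Reinhart}.

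We answer the question up to a factor $1+o(1)$, in the model of \cite{MRM}, where all pairs of spins may interact. Throughout, $\log$ means $\log_2$. For functions with $n$ inputs and $1\le m\le 2^{n-\log^3 n}$ outputs, we prove the following.
\begin{enumerate}
\item \emph{The spin count} (Theorem \ref{thm:main}). Every function can be encoded with
\[
(1+o(1))\sqrt{\frac{8m2^n}{3n-\log m}}
\]
auxiliary spins, and almost every function needs this many. For one output the answer is $(\sqrt{8/3}+o(1))\sqrt{2^n/n}$. The lower bound allows arbitrary real coefficients. The construction uses integers bounded by a fixed polynomial in the number of spins.
\item \emph{Ground states are more economical than gates} (Corollary \ref{cor:ratio}). For almost every function, the smallest threshold network, of any depth and with any weights, is larger than the smallest Ising circuit by the factor
\[
(1+o(1))\sqrt{\frac{3n-\log m}{2n-2\log m}}.
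\]
This is asymptotic to $\sqrt{3/2}$ when $m=2^{o(n)}$, and to $\sqrt{n/\log^3 n}$ at the top of the range.
\item \emph{A bound on the price of removing local minima} (Corollary \ref{cor:localmin}). For almost every function, the no-local-minima constraints of \cite{MRM} increase the number of auxiliary spins by at most the same factor. When $m=2^{o(n)}$ the increase is eventually below $23\%$. We do not determine whether this bound is sharp.
\end{enumerate}

With one output and $k$ spins, the first two results say that a coupling can hold $\frac32\log k$ bits of a truth table, while a weight in a feedforward network can hold only $\log k$. An Ising circuit is a conditional Boltzmann machine at zero temperature, so this also determines the Vapnik--Chervonenkis dimension of those machines. On $n$ Boolean inputs with $3\log k\le n=o(k)$, it is $(\frac34+o(1))k^2\log k$ (Corollary \ref{cor:vc}).

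Several ingredients are borrowed. The lower bound extends Chow's argument for threshold functions \cite{Chow}, and is related to the counting of inference functions by vertices of Minkowski sums \cite{ElizaldeWoods}. It becomes sharp once we use that the resulting parameters form a positive semidefinite matrix. The construction uses codes with disjoint recovery sets \cite{FVY}, a decomposition into induced matchings \cite{AMS}, and a write-once code in the sense of \cite{RivestShamir}. The last of these supplies the $\log k$ bits per weight that are already available in \cite{Lupanov}. The other $\frac12\log k$ bits come from Proposition \ref{prop:memory}, in which clusters of spins, flipping together, feel a stored number at many different scales.

\subsection{Outline}

Section \ref{sec:circuits} fixes the model. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:memory} develops a way of storing integers in couplings, and section \ref{sec:upper} builds the optimal circuits from it. Section \ref{sec:compare} draws the consequences for threshold networks and local minima. Appendix \ref{sec:threshold} proves the classical estimate for threshold networks in the form that we use.

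\section{Ising Circuits and Their Spin Counts}
\label{sec:circuits}

We follow the terminology of \cite{MRM}. Write $\Sigma=\{-1,1\}$, $B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. The largest absolute value of an entry of an array is denoted $\|\cdot\|_\infty$, and $\ind{\cdot}$ is the indicator of a statement.

\begin{definition}[Encoding with auxiliaries]
A \emph{circuit of shape $(n,m)$} is a function $f:\Sigma^n\to\Sigma^m$. An \emph{Ising Hamiltonian} is a real polynomial of degree at most two in the spins. A Hamiltonian $H:\Sigma^n\times\Sigma^m\times\Sigma^k\to\R$ \emph{encodes $f$ with $k$ auxiliaries} if, for every $x\in\Sigma^n$, every minimizer $(y,z)$ of $H(x,\cdot,\cdot)$ has $y=f(x)$. These minimizers are the \emph{ground states} at $x$. The least possible $k$ is denoted $\aux(f)$. We use the same language for a function defined on a subset $X\subseteq\Sigma^n$, imposing the condition only for $x\in X$.
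\end{definition}

Uncoupled auxiliaries can always be added, so an encoding exists for every $k\ge\aux(f)$. The substitution $s\mapsto(1+s)/2$ takes $\Sigma$ to $B$ and preserves degrees, so we may use either alphabet. A Hamiltonian with integer coefficients over $B$ has integer coefficients over $\Sigma$ after multiplication by $4$.

\begin{definition}[Admissible shapes]
The shape $(n,m)$ is \emph{admissible} if $1\le m\le2^{n-\log^3n}$. We put $\mu=\log m$ and
\begin{align}
\kI=\sqrt{\frac{8m2^n}{3n-\mu}},\qquad \kT=\sqrt{\frac{4m2^n}{n-\mu}}.
\end{align}
\end{definition}

Unless stated otherwise, $n$ is large and asymptotic statements are for $n\to\infty$, uniformly over admissible $m$. \emph{Almost every} means all but an $o(1)$ fraction of the $2^{m2^n}$ circuits of shape $(n,m)$. For both $k=\kI$ and $k=\kT$ we have
\begin{align}
\label{eq:sizes}
\log k=\frac{n+\mu}{2}+O(\log n),\qquad n+m=o(k),\qquad k=o(2^n).
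\end{align}

\section{Correlation Matrices Determine Ground States}
\label{sec:lower}

We wish to count the functions that can be encoded with $k$ auxiliaries. Fix $X\subseteq\Sigma^n$ with $\#X=N$, and let $D=1+n+m+k$. Adding $\epsilon\sum_i2^is_i$ to a Hamiltonian, for small $\epsilon>0$, breaks all ties and preserves all strict inequalities between energies. It is therefore enough to consider Hamiltonians with a unique ground state at every input.

\begin{definition}[Correlation matrix]
For such an $H$, let $s_H(x)=(1,x,y,z)\in\Sigma^D$, where $(y,z)$ is the ground state at $x$. The \emph{correlation matrix} of $H$ is
\begin{align}
C_H=\sum_{x\in X}s_H(x)s_H(x)^\top.
\end{align}
It is a positive semidefinite integer matrix whose diagonal entries all equal $N$.
\end{definition}

\begin{lemma}[Chow's theorem for Ising circuits]
\label{lem:chow}
If $C_H=C_{H'}$, then $s_H(x)=s_{H'}(x)$ for every $x\in X$.
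\begin{proof}
Since the first coordinate of $s=(1,x,y,z)$ is $1$, the energy $H(s)$ is a linear function of the matrix $ss^\top$. Hence
\begin{align}
\sum_{x\in X}\bigl(H(s_{H'}(x))-H(s_H(x))\bigr)=0.
\end{align}
Every summand is nonnegative, and vanishes only if $s_{H'}(x)=s_H(x)$.
\end{proof}
\end{lemma}

An entry of $C_H$ has about $N$ possible values. Positive semidefiniteness saves a further factor of order $\sqrt D$ per entry. The volume used to show this is known exactly \cite{Joe}, but a short estimate will do.

\begin{lemma}
\label{lem:volume}
The number of positive semidefinite integer $D\times D$ matrices with all diagonal entries equal to $N$ is at most $\bigl(7(N+D)/\sqrt D\bigr)^{\binom D2}$.
\begin{proof}
Let $\mathcal E\subseteq\R^{\binom D2}$ be the set of positive definite matrices with unit diagonal, with the entries above the diagonal as coordinates. Let $C$ be one of the matrices to be counted. If $E$ is symmetric, with zero diagonal and entries in $(-\frac12,\frac12)$, then its operator norm is less than $D$, so $(C+E+DI)/(N+D)\in\mathcal E$. Thus each $C$ gives a cube of side $1/(N+D)$ inside $\mathcal E$, and these cubes are disjoint.

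To bound the volume of $\mathcal E$, reveal a matrix one column at a time. If its leading $j\times j$ block is $A$, then the part $c\in\R^j$ of the next column above the diagonal satisfies $c^\top A^{-1}c<1$. This ellipsoid has volume $\omega_j\sqrt{\det A}$, where $\omega_j$ is the volume of the unit ball in $\R^j$. Hadamard's inequality gives $\det A\le1$. Also,
\begin{align}
\omega_je^{-D/2}\le\int_{\R^j}e^{-D\|c\|^2/2}\,dc=(2\pi/D)^{j/2}.
\end{align}
Therefore $\operatorname{vol}\mathcal E\le\prod_{j=1}^{D-1}\omega_j\le(e\sqrt{2\pi/D})^{\binom D2}$. Since $e\sqrt{2\pi}<7$, the claim follows.
\end{proof}
\end{lemma}

\begin{theorem}[Counting]
\label{thm:count}
For any $n,m,k$ and $X$ as above, the number of functions $X\to\Sigma^m$ that can be encoded with $k$ auxiliaries is at most
\begin{align}
\left(\frac{7(N+D)}{\sqrt D}\right)^{\binom D2}.
\end{align}
\begin{proof}
By Lemma \ref{lem:chow}, distinct functions have distinct correlation matrices. Apply Lemma \ref{lem:volume}.
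\end{proof}
\end{theorem}

\begin{corollary}
\label{cor:lower}
Almost every circuit $f$ of admissible shape has $\aux(f)\ge(1-o(1))\kI$.
\begin{proof}
Fix $0<\epsilon<1$, and take $N=2^n$ and $k=\lfloor(1-\epsilon)\kI\rfloor$. By \eqref{eq:sizes}, $D=(1-\epsilon+o(1))\kI$, and the logarithm of the bound in Theorem \ref{thm:count} is at most
\begin{align}
\frac{D^2}{2}\left(n-\frac{n+\mu}{4}+O(\log n)\right)=\bigl((1-\epsilon)^2+o(1)\bigr)m2^n.
\end{align}
So the fraction of circuits with $\aux(f)\le k$ tends to zero.
\end{proof}
\end{corollary}

\section{Storing Integers in the Couplings}
\label{sec:memory}

To match Corollary \ref{cor:lower}, we must store about $(3n-\mu)/4$ bits per pair of spins. Energy minimization is well suited to reading out a number. If $Z=\sum_{i<b}2^iZ_i$ is written with $b$ spins, then the minimizer of $Z^2+\theta Z$ reveals $b$ digits of $\theta$. But the term $\theta Z$ requires the fields $\theta,2\theta,4\theta,\dots$, and the obvious implementation spends $b$ couplings on them. In this section we produce all these fields at an average cost of $1+o(1)$ couplings per stored number.

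We work over $B$, and fix the parameters
\begin{align}
\lambda=2\left\lfloor\frac{n+\mu}{4}-\log^2n\right\rfloor,\quad
b=\frac\lambda2-\lceil\log n\rceil,\quad
h=2\lceil2\log n\rceil,\quad
K=h^{2h},\quad
\kappa=2^\lambda K.
\end{align}
Here $1\le b\le\lambda\le n\le K=2^{O(\log n\log\log n)}$. By \eqref{eq:sizes},
\begin{align}
\label{eq:negligible}
2^\lambda K^C=o(\kI)\qquad\text{for every constant }C.
\end{align}

\subsection{Disjoint Recovery Sets}

The following affine plane code is an integer version of the codes with disjoint recovery sets used in private information retrieval \cite{FVY}. We will apply it twice, at very different lengths.

\begin{lemma}
\label{lem:code}
Let $t$ be a power of two and $1\le\ell<t$. There is a linear map $\Enc:\Z^{t(t-\ell)}\to\Z^{t^2}$, with $\|\Enc\theta\|_\infty\le t\|\theta\|_\infty$, such that each $p\in[t(t-\ell)]$ has pairwise disjoint sets of coordinates $R_{p,0},\dots,R_{p,\ell-1}$ satisfying
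\begin{align}
\label{eq:recover}
\sum_{\omega\in R_{p,i}}(\Enc\theta)(\omega)=\theta_p\qquad\text{for all }\theta\text{ and }i.
\end{align}
Given $p$, $\omega$ and $0\le v\le\ell$ in binary, a NAND network with $(2\log t)^{O(1)}$ gates decides whether $\omega\in\bigcup_{i<v}R_{p,i}$.
\begin{proof}
Label the elements of the field $\F_t$ by $0,\dots,t-1$, using their coordinates in a basis over $\F_2$. The coordinates of the code are the points of the plane $\F_t^2$. A point is a \emph{check point} if its abscissa has label less than $\ell$, and a \emph{data point} otherwise. Index $\theta$ by the data points, in lexicographic order.

At a data point $p$, store $-\theta_p$. At a check point with abscissa $i$, store the sum of $\theta_{p'}$ over the data points $p'$ on the line of slope $i$ through that check point. Given $p$ and $i$, let $L$ be the line of slope $i$ through $p$. Let $R_{p,i}$ consist of the point of $L$ with abscissa $i$ and all data points of $L$ other than $p$. Then \eqref{eq:recover} holds by cancellation. Two different lines through $p$ meet only in $p$, so the sets are disjoint.

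To test membership, reject if $p$ and $\omega$ have the same abscissa. Otherwise compute the slope $i$ of the line joining them, and accept if $i<v$ and $\omega$ either is a data point or has abscissa $i$.
\end{proof}
\end{lemma}

\subsection{One Number at Many Scales}

We first obtain the fields $2^i\theta$ with the help of a vector whose entries are powers of two. The idea is to lay short codewords along induced matchings, so that each recovery set can be given its own multiplier without creating cross terms. The matchings are a bipartite form of the simplest case of the coordinate-swapping construction in \cite[Section 2.2]{AMS}.

\begin{lemma}
\label{lem:matrix}
Let $V=[h^2]^h$, so that $\#V=K$. There are an integer $R=(1-o(1))K^2$ and a linear map $G:\Z^R\to\Z^{V\times V}$, with $\|G(\theta)\|_\infty\le K\|\theta\|_\infty$, having the following property. For each $r\in[R]$ there are vectors $d_{r,0},\dots,d_{r,b-1}\in B^V$ with disjoint supports, and a vector $v_r\in\{0,1,2,4,\dots,2^{b-1}\}^V$, such that
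\begin{align}
\label{eq:scales}
d_{r,i}^\top G(\theta)v_r=2^i\theta_r\qquad\text{for all }\theta\text{ and }0\le i<b.
\end{align}
\begin{proof}
A \emph{box} is a set $\Pi=\Pi_1\times\dots\times\Pi_h\subseteq V$ in which each $\Pi_j$ has two elements. For $\xi\in\Pi$, let $\bar\xi$ be the opposite corner of $\Pi$. We use two facts. Two points of $V$ that differ in every coordinate are opposite corners of exactly one box. Two points of a box that are not opposite agree in some coordinate.

Apply Lemma \ref{lem:code} with $t=2^{h/2}\ge n^2$ and $\ell=b$. Each box has $t^2$ points, and we identify them with the coordinates of the code. Let $r$ range over the pairs $(\Pi,p)$, where $\Pi$ is a box and $p\in[t(t-b)]$. The number of pairs is
\begin{align}
R=\binom{h^2}{2}^ht(t-b)=K^2\left(1-\frac1{h^2}\right)^h\left(1-\frac bt\right)=(1-o(1))K^2.
\end{align}
Let $w_\Pi\in\Z^\Pi$ be the encoding of $(\theta_{(\Pi,p)})_p$. Put $G(\theta)(\xi,\eta)=w_\Pi(\xi)$ if $\xi$ and $\eta$ are opposite corners of $\Pi$, and $G(\theta)(\xi,\eta)=0$ if they agree in some coordinate. The norm bound holds because $t\le K$.

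Fix $r=(\Pi,p)$ and regard the sets $R_{p,i}$ as subsets of $\Pi$. Let $d_{r,i}$ be the indicator of $R_{p,i}$. Put $v_r(\bar\xi)=2^i$ whenever $\xi\in R_{p,i}$, and let $v_r$ vanish elsewhere. This is consistent because the $R_{p,i}$ are disjoint. All these vectors are supported on $\Pi$, and on $\Pi\times\Pi$ the matrix $G(\theta)$ vanishes except at the pairs $(\xi,\bar\xi)$. Hence
\begin{align}
d_{r,i}^\top G(\theta)v_r=\sum_{\xi\in R_{p,i}}w_\Pi(\xi)v_r(\bar\xi)=2^i\sum_{\xi\in R_{p,i}}w_\Pi(\xi)=2^i\theta_r.
\end{align}
\end{proof}
\end{lemma}

The vector $v_r$ is not a spin state. We repair this with a long code, in which adding up $v$ recovery sets multiplies a stored number by $v$. At rate $1-o(1)$, Lemma \ref{lem:code} allows $v$ to be almost the square root of the length. This square root is what matches the factor $\sqrt D$ in Theorem \ref{thm:count}.

Call the elements $c\in[2^\lambda]$ \emph{cells}. Let $\mathcal Z=\{0,\dots,2^b-1\}^{2^\lambda}$ be the set of assignments $Z=(Z_c)$ of a $b$-bit integer to each cell.

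\begin{proposition}[Memory between two registers]
\label{prop:memory}
There are an integer $Q=(1-o(1))\kappa^2/2^\lambda$ and maps
\begin{align}
\key:[Q]\to B^\kappa,\qquad\probe:[Q]\times\mathcal Z\to B^\kappa,
\end{align}
both computed by NAND networks with $2^\lambda K^{O(1)}$ gates, such that the following holds. For every integer array $\theta$ indexed by $[Q]\times[2^\lambda]$, there is an integer $\kappa\times\kappa$ matrix $W$, with $\|W\|_\infty\le\kappa\|\theta\|_\infty$, for which
\begin{align}
\label{eq:memory}
\probe(q,Z)^\top\,W\,\key(q)=\sum_{c}\theta(q,c)Z_c\qquad\text{for all }q\in[Q],\ Z\in\mathcal Z.
\end{align}
\begin{proof}
Now let $\Enc$ and $R_{p,i}$ come from Lemma \ref{lem:code} with $t=2^{\lambda/2}$ and $\ell=2^b\le t/n$. This code has length $2^\lambda$, and $p$ takes $(1-o(1))2^\lambda$ values. Let $q$ enumerate the pairs $(p,r)$ lexicographically, with $r\in[R]$ as in Lemma \ref{lem:matrix}. Then $Q=(1-o(1))2^\lambda K^2$, as required.

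Index $B^\kappa$ by $[2^\lambda]\times V$, and write $Z_c=\sum_{i<b}2^iZ_{c,i}$ in binary. For $q=(p,r)$, define
\begin{align}
\probe(q,Z)(c,\xi)=\sum_{i<b}Z_{c,i}\,d_{r,i}(\xi),\qquad
\key(q)(\omega,\eta)=\sum_{i<v_r(\eta)}\ind{\omega\in R_{p,i}}.
\end{align}
By disjointness, both take values in $B$. The vectors $d_{r,i}$ and $v_r$ can be looked up in a table of size $K^{O(1)}$. Together with the membership test of Lemma \ref{lem:code}, this computes each of the $2\kappa$ coordinates with $K^{O(1)}$ gates.

Given $\theta$, let $G^{p,c}$ be the image under $G$ of the vector $(\theta((p,r),c))_{r\in[R]}$. Then encode along the index $p$:
\begin{align}
W\bigl((c,\xi),(\omega,\eta)\bigr)=\Enc\Bigl(\bigl(G^{p,c}(\xi,\eta)\bigr)_p\Bigr)(\omega).
\end{align}
We have $\|W\|_\infty\le2^{\lambda/2}K\|\theta\|_\infty$. By \eqref{eq:recover}, for $q=(p,r)$,
\begin{align}
\sum_\omega W\bigl((c,\xi),(\omega,\eta)\bigr)\key(q)(\omega,\eta)=G^{p,c}(\xi,\eta)\,v_r(\eta).
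\end{align}
So the left side of \eqref{eq:memory} equals $\sum_c\sum_{i<b}Z_{c,i}\,d_{r,i}^\top G^{p,c}v_r$. By \eqref{eq:scales}, this is $\sum_c\theta(q,c)Z_c$.
\end{proof}
\end{proposition}

\subsection{Reading the Stored Numbers}

Minimizing over $Z_c$ reveals the leading digits of $\theta(q,c)$. The remaining digits are reached by sliding the reference energy through $T$ positions and noting when the minimizer jumps. Set
\begin{align}
a=\lfloor\lambda-\mu-4\log n\rfloor,\qquad P=2^a,\qquad\nu=\left\lfloor\frac{2^\lambda}{mP}\right\rfloor,\qquad T=P(\nu-n^3).
\end{align}
Then $n^4\le\nu\le2n^4$, and admissibility gives
\begin{align}
\label{eq:bits}
T=(1-o(1))\frac{2^\lambda}{m},\qquad a=(1-o(1))\frac{n-\mu}{2},\qquad a+b-1=(1-o(1))\frac{3n-\mu}{4}.
\end{align}

\begin{lemma}[Sliding reference]
\label{lem:read}
For $\tau\in[T]$, let $E_\tau(\zeta)=(T+1)\zeta(\zeta-1)-(2\tau+1)\zeta$. If $\theta=2\phi-4(T+1)I$, with $I\in\Z$ and $\phi\in[T+1]$, then $E_\tau(\zeta)+\theta\zeta$ has the unique integer minimizer
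\begin{align}
\zeta=2I+\ind{\phi\le\tau}.
\end{align}
\begin{proof}
The change in this function from $\zeta$ to $\zeta+1$ is $2(T+1)(\zeta-2I)+2(\phi-\tau)-1$. Since $|2(\phi-\tau)-1|\le2T-1$, the change is negative for $\zeta<2I$ and positive for $\zeta>2I$. At $\zeta=2I$ it is negative if $\phi\le\tau$ and positive otherwise.
\end{proof}
\end{lemma}

The parity of the minimizer behaves like a write-once bit, switched on at time $\phi$. A group of such bits can display a new $a$-bit symbol at each time.

\begin{lemma}[Write-once code]
\label{lem:wom}
For any family of at most $2^{3n}$ sequences $\sigma\in(\Z/P)^T$, there is a single \emph{mask} $\rho\in(\Z/P)^T$ with the following property. Each $\sigma$ in the family has a map $\phi:[P\nu]\to[T+1]$ such that
\begin{align}
\label{eq:wom}
\sigma_\tau\equiv\rho_\tau+\sum_{i\in[P\nu]}i\cdot\ind{\phi(i)\le\tau}\pmod P\qquad\text{for all }\tau\in[T].
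\end{align}
\begin{proof}
Choose $\rho$ uniformly at random, and put $\sigma_0=\rho_0=0$. For a fixed $\sigma$, the increments $\Delta_\tau=(\sigma_\tau-\rho_\tau)-(\sigma_{\tau-1}-\rho_{\tau-1})$ are independent and uniform in $\Z/P$. The number of occurrences of a given residue is binomial with mean $\nu-n^3$. By the Chernoff bound, it exceeds $\nu$ with probability at most $\exp(-n^6/(3\nu))\le\exp(-n^2/6)$. There are at most $2^{4n}$ pairs of a sequence and a residue. So for some $\rho$, no residue occurs more than $\nu$ times for any $\sigma$ in the family.

Each residue has $\nu$ representatives in $[P\nu]$. We can therefore choose distinct $i_1,\dots,i_T\in[P\nu]$ with $i_\tau\equiv\Delta_\tau$. Put $\phi(i_\tau)=\tau$, and $\phi=T+1$ elsewhere. The sum in \eqref{eq:wom} then telescopes to $\sigma_\tau-\rho_\tau$.
\end{proof}
\end{lemma}

\section{Circuits with the Optimal Number of Spins}
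\label{sec:upper}

We divide nearly all spins into many \emph{registers} of size $\kappa$, and place a memory between every two of them. This puts nearly every pair of spins to use. A much smaller \emph{controller} activates two registers, as directed by the input, and decodes the result.

\begin{proposition}
\label{prop:upper}
Let $(n,m)$ be admissible, let $2^{n-1}\le N\le2^n$, and let $X$ consist of the first $N$ inputs in lexicographic order. Every function $f:X\to\Sigma^m$ can be encoded with at most $(1+o(1))\sqrt{N/2^n}\,\kI$ auxiliaries, by a Hamiltonian with integer coefficients of size $2^{O(n)}$ and a unique ground state at each $x\in X$.
\begin{proof}
We continue to work over $B$.

\emph{Step 1: Addresses.} There will be $g$ registers, numbered $0,\dots,g-1$. A \emph{page} is a triple $(\alpha,\beta,q)$ with $0\le\alpha<\beta<g$ and $q\in[Q]$. An \emph{address} consists of a page, a time $\tau\in[T]$ and a position $\iota\in[a+b-1]$. By Proposition \ref{prop:memory} and \eqref{eq:bits}, the number of addresses is
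\begin{align}
\binom g2QT(a+b-1)=(1-o(1))\binom g2\frac{\kappa^2}{m}\cdot\frac{3n-\mu}{4}=(1-o(1))\,g(g-1)\frac{\kappa^2}{\kI^2}\,2^n,
\end{align}
where the error terms do not depend on $g$. Take the least $g$ for which there are at least $N$ addresses. Since $\kI/\kappa\to\infty$ by \eqref{eq:negligible}, we get
\begin{align}
\label{eq:registers}
g\kappa=(1+o(1))\sqrt{N/2^n}\,\kI.
\end{align}
In particular $g=2^{O(\log^2n)}$, and there are at most $2N$ addresses. Give the $j$th input the $j$th address in lexicographic order. Integer arithmetic computes this address from $x$ with $n^{O(1)}$ gates.

\emph{Step 2: The stored numbers.} Since $mP\nu\le2^\lambda$, we can name distinct cells by the pairs $(j,i)\in[m]\times[P\nu]$. Fix a page and an output index $j\in[m]$. For each $\tau\in[T]$, form the word of length $a+b-1$ whose $\iota$th bit is $f_j(x)$, where $x$ is the input with this page, time $\tau$ and position $\iota$. Use $0$ if there is no such input. Read the first $b-1$ bits of the word as an integer $I_{(j,\tau)}$, and the last $a$ bits as a residue $\sigma_\tau\in\Z/P$.

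This gives one sequence $\sigma$ for each page and each $j$, so at most $2^{3n}$ sequences in all. Apply Lemma \ref{lem:wom} to them, obtaining a common mask $\rho$. Write $\phi_{(j,i)}$ for the value at $i$ of the map that the lemma provides for the given page and $j$. For cells where $I_c$ or $\phi_c$ is still undefined, use $I_c=0$ or $\phi_c=T+1$, respectively. With the values belonging to the page $(\alpha,\beta,q)$, put
\begin{align}
\theta^{\alpha\beta}(q,c)=2\phi_c-4(T+1)I_c.
\end{align}
Let $W^{\alpha\beta}$ be the matrix given by Proposition \ref{prop:memory} for the array $\theta^{\alpha\beta}$.

Suppose that $x$ has address $(\alpha,\beta,q,\tau,\iota)$. Since $0\le I_c<2^{b-1}$, Lemma \ref{lem:read} shows that
\begin{align}
\label{eq:effective}
\sum_c\bigl(E_\tau(Z_c)+\theta^{\alpha\beta}(q,c)Z_c\bigr)
\end{align}
has a unique minimizer $Z^*\in\mathcal Z$, namely $Z^*_c=2I_c+\ind{\phi_c\le\tau}$. For arbitrary $Z\in\mathcal Z$, write the two numbers
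\begin{align}
\label{eq:decode}
\left\lfloor Z_{(j,\tau)}/2\right\rfloor\qquad\text{and}\qquad\Bigl(\rho_\tau+\sum_{i\in[P\nu]}i\cdot(Z_{(j,i)}\bmod2)\Bigr)\bmod P
\end{align}
with $b-1$ and $a$ bits respectively, and let $Y_j(x,Z)$ be the $\iota$th bit of their concatenation. At $Z=Z^*$ the two numbers are $I_{(j,\tau)}$ and $\sigma_\tau$. Hence $Y(x,Z^*)=f(x)$.

\emph{Step 3: The controller.} Write the register numbers $\delta$ with $\lceil\log g\rceil$ binary digits $\delta_\ell$. For the two registers $\alpha<\beta$ in the address of $x$, let $\ell_0$ be the most significant position at which they differ. Thus $\alpha_{\ell_0}=0$ and $\beta_{\ell_0}=1$. The controller is a NAND network which takes $x$ and the bits of $Z$ as inputs, and computes:
\begin{enumerate}
\item a selector $\chi_\delta=\ind{\delta\in\{\alpha,\beta\}}$ for each register $\delta$;
\item two \emph{ports} $O_{\ell,0},O_{\ell,1}\in B^\kappa$ for each digit position $\ell$, where $O_{\ell_0,0}=\probe(q,Z)$, $O_{\ell_0,1}=\key(q)$, and all other ports are zero;
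\item the $O(n)$ two's complement digits of the integer $F=\sum_cE_\tau(Z_c)$;
\item the bits $Y_1(x,Z),\dots,Y_m(x,Z)$, on $m$ distinct gates.
\end{enumerate}
The first item costs $gn^{O(1)}$ gates. The second costs $2^\lambda K^{O(1)}$ gates, by Proposition \ref{prop:memory}. The third and fourth cost $n^{O(1)}$ gates per cell, plus $Tn^{O(1)}$ gates for a table of $\rho$. Since $g,T\le2^\lambda$, the number of gates and bits of $Z$ together is at most $2^\lambda K^{O(1)}$. This is $o(\kI)$ by \eqref{eq:negligible}.

\emph{Step 4: The Hamiltonian.} The free spins are the bits of $Z$, one spin for each gate of the controller, and the registers $u_0,\dots,u_{g-1}\in B^\kappa$. The spins of the gates $Y_j$ are the outputs, and the rest are auxiliaries. By \eqref{eq:registers} and Step 3, their number is as claimed.

We use Rosenberg's penalty \cite{Rosenberg},
\begin{align}
\Pen(s_1,s_2,s_3)=s_1s_2-2(s_1+s_2)s_3+3s_3.
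\end{align}
On $B^3$ it vanishes if $s_3=s_1s_2$, and is at least $1$ otherwise. Let $H_1$ be the sum of $\Pen(s_1,s_2,1-s_3)$ over the gates of the controller, where $s_1,s_2$ are the inputs of the gate and $s_3$ is its own spin. Below, $\chi_\delta$ and the ports stand for the spins of the corresponding gates, and $F$ stands for the linear form in the spins of its digits. Put
\begin{align}
H_2&=\sum_{\delta=0}^{g-1}\sum_{i=1}^{\kappa}\Pen\Bigl(\sum_\ell O_{\ell,\delta_\ell}(i),\ \chi_\delta,\ u_\delta(i)\Bigr),\\
H_3&=F+\sum_{\delta<\delta'}u_\delta^\top W^{\delta\delta'}u_{\delta'}.
\end{align}
All three are quadratic polynomials with integer coefficients, and their coefficients and values have size $2^{O(n)}$. Let $M=1+2\max|H_2|+2\max|H_3|$, and define
\begin{align}
H=M^2H_1+MH_2+H_3.
\end{align}
Its coefficients have size $2^{O(n)}$. Minimizing $H$ is the same as minimizing $(H_1,H_2,H_3)$ lexicographically.

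Fix $x\in X$. We have $H_1\ge0$, with equality exactly when every gate is correct. Suppose that this is so. Then $\sum_\ell O_{\ell,\delta_\ell}=O_{\ell_0,\delta_{\ell_0}}\in B^\kappa$ for every $\delta$. Consequently $H_2\ge0$, with equality exactly when
\begin{align}
u_\alpha=\probe(q,Z),\qquad u_\beta=\key(q),\qquad u_\delta=0\quad\text{for }\delta\notin\{\alpha,\beta\}.
\end{align}
Thus each $Z\in\mathcal Z$ extends to exactly one state with $H_1=H_2=0$, and the ground states are among these. On such a state, \eqref{eq:memory} shows that $H_3$ equals \eqref{eq:effective}. The ground state is therefore unique and has $Z=Z^*$. Its output is $Y(x,Z^*)=f(x)$.
\end{proof}
\end{proposition}

\begin{theorem}[The number of auxiliary spins]
\label{thm:main}
Let $n\to\infty$ and $1\le m\le2^{n-\log^3n}$. Uniformly in $m$,
\begin{align}
\max_{f:\Sigma^n\to\Sigma^m}\aux(f)=(1+o(1))\sqrt{\frac{8m2^n}{3n-\log m}},
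\end{align}
and $\aux(f)$ has the same asymptotic value for almost every $f$. The upper bound is attained by Hamiltonians with unique ground states whose coefficients are integers bounded by a fixed polynomial in the number of spins.
\begin{proof}
Combine Corollary \ref{cor:lower} with Proposition \ref{prop:upper} for $N=2^n$. The construction has at least $2^{n/3}$ spins, so $2^{O(n)}$ is polynomial in their number.
\end{proof}
\end{theorem}

Recall that the VC dimension of a class of functions $\Sigma^n\to\Sigma$ is the largest size of a set of inputs on which the class realizes every labeling.

\begin{corollary}[VC dimension]
\label{cor:vc}
Let $k\to\infty$ and $3\log k\le n=o(k)$. The class of functions $f:\Sigma^n\to\Sigma$ with $\aux(f)\le k$ has VC dimension $(\frac34+o(1))k^2\log k$.
\begin{proof}
Fix $\gamma>0$ and let $N=\lfloor\gamma k^2\log k\rfloor$. By Theorem \ref{thm:count}, the logarithm of the number of labelings realized on any $N$ inputs is at most $(\frac34+o(1))k^2\log k$. This is less than $N$ if $\gamma>\frac34$.

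Conversely, let $n'=\lceil\log N\rceil=(2+o(1))\log k\le n$. Use only $n'$ of the input spins, and apply Proposition \ref{prop:upper} to the shape $(n',1)$. It realizes every labeling of a set of $N$ inputs with at most
\begin{align}
(1+o(1))\sqrt{8N/(3n')}=(1+o(1))\sqrt{4\gamma/3}\;k
\end{align}
auxiliaries. This is less than $k$ if $\gamma<\frac34$.
\end{proof}
\end{corollary}

\section{Ising Circuits Are Typically Smaller Than Threshold Networks}
\label{sec:compare}

With one output and no auxiliaries, Ising circuits compute exactly the threshold functions \cite{MRM}. The natural feedforward counterpart of a spin is therefore a threshold gate.

\begin{definition}[Threshold network]
A \emph{threshold network} is a sequence of gates
\begin{align}
s_j=\sgn L_j(x,s_1,\dots,s_{j-1}),\qquad j=1,\dots,k,
\end{align}
where each $L_j$ is a real affine function with no zeros on the hypercube. It computes $f:\Sigma^n\to\Sigma^m$ if the components of $f$ appear on $m$ distinct gates. The least possible $k$ is denoted $\thr(f)$.
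\end{definition}

The next estimate is classical for one output \cite{Nechiporuk,Lupanov}; see also \cite{HorneHush} for several outputs. We claim no novelty for it, but we give a proof in appendix \ref{sec:threshold} because we need it uniformly in $m$.

\begin{proposition}[Nechiporuk, Lupanov]
\label{prop:lupanov}
For admissible shapes, $\thr(f)\le(1+o(1))\kT$ for every $f$, and $\thr(f)\ge(1-o(1))\kT$ for almost every $f$.
\end{proposition}

\begin{corollary}
\label{cor:ratio}
For almost every circuit $f$ of admissible shape,
\begin{align}
\frac{\thr(f)}{m+\aux(f)}=(1+o(1))\sqrt{\frac{3n-\log m}{2n-2\log m}}.
\end{align}
\begin{proof}
By Theorem \ref{thm:main}, Proposition \ref{prop:lupanov} and \eqref{eq:sizes}, the ratio is $(1+o(1))\kT/\kI$.
\end{proof}
\end{corollary}

In particular, a design method that makes each spin a threshold function of the inputs and of earlier spins cannot reach the optimal spin count for typical functions.

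\subsection{The Price of Eliminating Local Minima}

Write $s=(y,z)$ for the free spins, over the alphabet $\Sigma$. Up to a function of $x$ alone, a Hamiltonian has the form $H(x,s)=A(x)\cdot s+s^\top Js$, with $A$ affine and $J$ strictly upper triangular. Let $s^*$ be its unique ground state at $x$. Moore, Richey and Martin prove that if
\begin{align}
\label{eq:mrm}
H(x,s^*)-H(x,s)<(s^*-s)^\top J(s^*-s)\qquad\text{for all }s\ne s^*,
\end{align}
then $s^*$ is the only local minimum with respect to single spin flips \cite[Corollary 5.9]{MRM}. They note that these constraints may call for additional auxiliaries. Let $\aux_{\mathrm{LM}}(f)$ be the least number of auxiliaries in an encoding of $f$ that has unique ground states and satisfies \eqref{eq:mrm} at every input.

The usual simulation of a threshold network by rapidly decreasing energy scales (compare \cite{GuptaMaass}) meets these constraints.

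\begin{lemma}
\label{lem:simulate}
For every circuit, $\aux_{\mathrm{LM}}(f)\le\thr(f)-m$.
\begin{proof}
Given a network for $f$, put $H(x,s)=-\sum_j\epsilon^js_jL_j(x,s_1,\dots,s_{j-1})$. Let $s^*$ be the vector of gate values at $x$. For $s\ne s^*$, let $j$ be the first index at which they differ. As $\epsilon\to0^+$,
\begin{align}
H(x,s^*)-H(x,s)=-2\epsilon^j\,|L_j(x,s^*_1,\dots,s^*_{j-1})|+O(\epsilon^{j+1}).
\end{align}
For $i<i'$, the coupling $J_{ii'}$ is $O(\epsilon^{i'})$, and it contributes to the right side of \eqref{eq:mrm} only if $i\ge j$. That side is therefore $O(\epsilon^{j+1})$. There are finitely many pairs $(x,s)$, so for small $\epsilon$ the state $s^*$ is the unique ground state and \eqref{eq:mrm} holds at every input.
\end{proof}
\end{lemma}

\begin{corollary}
\label{cor:localmin}
For almost every circuit $f$ of admissible shape,
\begin{align}
1\le\frac{\aux_{\mathrm{LM}}(f)}{\aux(f)}\le(1+o(1))\sqrt{\frac{3n-\log m}{2n-2\log m}}.
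\end{align}
\begin{proof}
The first inequality holds by definition. For the second, combine Lemma \ref{lem:simulate}, Proposition \ref{prop:lupanov} and Corollary \ref{cor:lower}.
\end{proof}
\end{corollary}

\begin{remark}
Theorem \ref{thm:main} concerns ground states only. We do not claim that its Hamiltonians are free of local minima, or that any dynamics finds their ground states quickly. For one output, our results place the typical value of $\aux_{\mathrm{LM}}(f)/\sqrt{2^n/n}$ between $\sqrt{8/3}-o(1)$ and $2+o(1)$. Its exact asymptotic value remains open.
\end{remark}

\appendix

\section{Threshold Networks}
\label{sec:threshold}

\begin{proof}[Proof of Proposition \ref{prop:lupanov}]
\emph{Lower bound.} For $1\le d\le N$, linear functionals on $\R^d$ induce at most $2\sum_{i<d}\binom{N-1}{i}\le2(eN/d)^d$ strict sign patterns on $N$ given vectors \cite{Cover}. Fix $0<\epsilon<1$, and put $N=2^n$, $k=\lfloor(1-\epsilon)\kT\rfloor$ and $D=n+k$. Once the truth tables of the earlier gates are fixed, this bound applies to gate $j$ with $d=n+j$. The outputs can be chosen in at most $k^m$ ways. Since $d\log(eD/d)\le D\log e$ for $d\le D$, the logarithm of the number of functions computed with $k$ gates is at most
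\begin{align}
m\log k+\frac{D(D+1)}{2}\log\frac ND+O(D^2).
\end{align}
By \eqref{eq:sizes}, $\log(N/D)=(1+o(1))(n-\mu)/2$, which tends to infinity. The expression is therefore $((1-\epsilon)^2+o(1))m2^n$, and almost every function needs more than $k$ gates.

\emph{Upper bound.} We work over $B$ and simplify the proof of Proposition \ref{prop:upper}. Each register now has one gate for each of the $2^\lambda$ cells. Pages are triples $(\alpha,\beta,q)$ with $\alpha<\beta$ and $q\in[2^\lambda]$, and positions range over $[a]$. There are $\binom g22^\lambda Ta$ addresses. By \eqref{eq:bits}, the least $g$ giving $2^n$ addresses satisfies $g2^\lambda=(1+o(1))\kT$. Store each $a$-bit word entirely as a residue $\sigma_\tau$. As before, Lemma \ref{lem:wom} gives a common mask and a time $\phi^{\alpha\beta}(q,c)\in[T+1]$ for each page and cell.

A NAND network, which is in particular a threshold network, computes the address of $x$ and the bits $\ind{\delta=\alpha}$, $\chi_\delta$ and $\ind{c=q}$. It also computes $O_\ell(c)=\ind{\ell=\ell_0,\ c=q}$, with $\ell_0$ as in Step 3. The registers are evaluated next, in increasing order. For a sufficiently large $M$, let $u_\delta(c)=1$ exactly when
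\begin{align}
\tau+\frac12-\sum_{\delta'<\delta}\sum_{q'}\phi^{\delta'\delta}(q',c)\,u_{\delta'}(q')
+M\Bigl(2\sum_{\ell:\,\delta_\ell=0}O_\ell(c)-\ind{\delta=\alpha}-3(1-\chi_\delta)\Bigr)>0.
\end{align}
This is a threshold gate, since $\tau$ is affine in its digits.

If $\delta\notin\{\alpha,\beta\}$, the coefficient of $M$ is at most $-1$, so $u_\delta=0$. If $\delta=\alpha$, it is $2\cdot\ind{c=q}-1$, so $u_\alpha(c)=\ind{c=q}$. If $\delta=\beta$, it is $0$, so $u_\beta(c)=\ind{\phi^{\alpha\beta}(q,c)\le\tau}$. One more gate per cell computes this last bit as $\sum_\delta u_\delta(c)-\ind{c=q}$. A NAND network then evaluates \eqref{eq:wom} for each output and selects the bit in position $\iota$. Outside the registers there are $2^\lambda n^{O(1)}=o(\kT)$ gates.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. arXiv:1111.0253, 2011.

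\bibitem{ABCG} M. Anthony, E. Boros, Y. Crama and A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. \emph{Mathematical Programming} 162, 2017.

\bibitem{Chow} C. K. Chow. On the characterization of threshold functions. \emph{Symposium on Switching Circuit Theory and Logical Design}, 1961.

\bibitem{Cover} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers} EC-14, 1965.

\bibitem{ElizaldeWoods} S. Elizalde and K. Woods. Bounds on the number of inference functions of a graphical model. \emph{Statistica Sinica} 17, 2007.

\bibitem{FVY} A. Fazeli, A. Vardy and E. Yaakobi. PIR with low storage overhead: coding instead of replication. arXiv:1505.06241, 2015.

\bibitem{GuptaMaass} A. Gupta and W. Maass. A method for the efficient design of Boltzmann machines for classification problems. \emph{Advances in Neural Information Processing Systems} 3, 1990.

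\bibitem{HorneHush} B. G. Horne and D. R. Hush. On the node complexity of neural networks. \emph{Neural Networks} 7, 1994.

\bibitem{Joe} H. Joe. Generating random correlation matrices based on partial correlations. \emph{Journal of Multivariate Analysis} 97, 2006.

\bibitem{Lupanov} O. B. Lupanov. On the synthesis of circuits from threshold elements (in Russian). \emph{Problemy Kibernetiki} 26, 1973.

\bibitem{Martin} I. K. Martin, A. G. Moore, J. T. Daly, J. J. Meyer and T. M. Ranadive. Design of general purpose minimal-auxiliary Ising machines. arXiv:2310.16246, 2023.

\bibitem{Montufar} G. Mont\'ufar, N. Ay and K. Ghazi-Zahedi. Geometry and expressive power of conditional restricted Boltzmann machines. arXiv:1402.3346, 2014.

\bibitem{MRM} A. Moore, Z. Richey and I. Martin. Geometric theory of Ising machines. arXiv:2507.12626, 2025.

\bibitem{Nechiporuk} E. I. Nechiporuk. On the synthesis of circuits from threshold elements (in Russian). \emph{Problemy Kibernetiki} 11, 1964.

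\bibitem{Reinhart} T. Reinhart and G. De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.

\bibitem{RivestShamir} R. L. Rivest and A. Shamir. How to reuse a ``write-once'' memory. \emph{Information and Control} 55, 1982.

\bibitem{Rosenberg} I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. \emph{Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle} 17, 1975.

\end{thebibliography}

\end{document}
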